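\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}[1]{\mathrm{Law}(#1)}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}

\title{Threshold strategies with unbounded Markovian increments:\\ limit laws and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

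\begin{document}
\maketitle

\begin{abstract}
A threshold strategy buys below one level and sells above another. Lovas and R\'asonyi proved that the law of the $n$th trade converges geometrically when the price increments are Markovian martingale differences that are square-integrable, bounded on one side, and satisfy a global minorization condition.

We drop boundedness and the martingale property, and we localize the minorization. For increments driven by a positive Harris chain with this local minorization, a limit law exists if and only if the stationary increment is integrable with mean zero. Suppose also that the chain is geometrically ergodic and that one tail of the stationary increment is $O(x^{-p})$. Then convergence is geometric for $p>2$, and of every polynomial order below $(p-1)/(2-p)$ for $1<p\le2$. Under global minorization it is geometric for $p=2$ too, and of order $(\log n/n)^{2(p-1)/(2-p)}$ for $1<p<2$. The bounds for $p\le 2$ hold for almost every initial state and an integrable initial price. Examples show that the ranges of $p$, the exponents and the logarithm cannot be improved.
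\end{abstract}

\section{Introduction}

A trader who waits for a low price to buy and for a high price to sell does not trade exactly at the chosen levels, because prices jump over them. The long-run performance of such a rule depends on whether the law of these jumps settles down as trades accumulate.

Lovas and R\'asonyi \cite[Theorem 2.6]{lr} showed that it does, at a geometric speed, and that bounded functionals of the trades obey a law of large numbers. Their increments form a Markov chain of square-integrable martingale differences, bounded from above, which can make a small uniform step from every state. In their Section 6 they ask whether the boundedness can be removed, the minorization made local, and unbounded functionals admitted.

We answer these three questions. Under a local minorization we characterize the positive Harris chains for which the trades have a limit law, and we prove the law of large numbers for all integrable functionals. For geometrically ergodic chains we then find the speed of convergence guaranteed by a power bound on just one tail of the increments. It need not be geometric, and the best polynomial exponent under global minorization is twice the best one under local minorization.

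The proof in \cite{lr} establishes a Doeblin condition for the chain of trades, which can fail in our setting. We count instead the trades between two renewals of the price. The main estimate shows that large jumps, which cause many crossings, also make the Green function of an embedded random walk small.

Section \ref{sec:stability} states the results. Section \ref{sec:trading} applies them to trading, and Section \ref{sec:overshoots} to overshoots. Each of these two sections ends with a discussion of related work. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:con} lists what remains open.

\section{Stability of level crossings}\label{sec:stability}

Let $(Y_n)_{n\ge0}$ be a Markov chain with kernel $P$ on a standard Borel space $\Y$, and let $f:\Y\to\R$ be measurable. Put
\[
X_n=f(Y_n),\qquad S_n=S_0+X_1+\dots+X_n,
\]
where $S_0$ is conditionally independent of the chain given $Y_0$. The \emph{initial law} is that of $(Y_0,S_0)$. Fix thresholds $\ul\theta\le\ol\theta$ and let $\Delta=\ol\theta-\ul\theta$. Following \cite{lr}, set $L_0=0$,
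\[
T_{n+1}=\inf\{k>L_n:S_k<\ul\theta\},\qquad L_{n+1}=\inf\{k>T_{n+1}:S_k>\ol\theta\},
\]
and call $U_n=(X_{T_n},S_{T_n},X_{L_n},S_{L_n},L_n-T_n)$ the $n$th \emph{trade}. The times $T_n$ are \emph{purchases} and the times $L_n$ are \emph{sales}. We write $\|\mu\|=\sup_A|\mu(A)|$.

Small diffuse steps are required only from a part of the state space.

\begin{assumption}\label{as:minor}
The chain is positive Harris recurrent with invariant law $\pi$. There are $\alpha\in(0,1)$, $h>0$, a set $\Y_0$ with $\pi(\Y_0)>0$ and a probability $\nu$ on $\Y_0$ such that $f$ is uniform on $[-h,h]$ under $\nu$ and
\[
P(y,\cdot)\ge\alpha\nu,\qquad y\in\Y_0 .
\]
\end{assumption}

The minorization is called \emph{global} if $\Y_0=\Y$.

\begin{assumption}\label{as:mean}
$\pi(|f|)<\infty$ and $\pi(f)=0$.
\end{assumption}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{as:minor} hold. If Assumption \ref{as:mean} holds, then there is a probability $\upsilon$ such that, for every initial law, all $L_n$ are a.s.\ finite,
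\[
d_n:=\|\law{U_n}-\upsilon\|\to0,\qquad\text{and}\qquad
\frac1n\sum_{j=1}^n\phi(U_j)\to\int\phi\,\dint\upsilon\quad\text{a.s.}
\]
for every real measurable $\phi$ that is $\upsilon$-integrable or nonnegative. Under $\upsilon$ the overshoot $S_L-\ol\theta$ has a density $g$ satisfying
\begin{equation}\label{eq:density}
c_*\,\pi(f>z+\Delta)\le g(z)\le c_*\,\pi(f>z),\qquad z>0,
\end{equation}
for a constant $c_*>0$. The same holds for $\ul\theta-S_T$ with $-f$ in place of $f$. The holding time $L-T$ has infinite mean under $\upsilon$.

Conversely, if for some initial law all $L_n$ are a.s.\ finite and $(U_n)$ is tight, then Assumption \ref{as:mean} holds.
\end{theorem}

For rates we need the driving chain to be geometrically ergodic.

\begin{assumption}\label{as:geo}
There are $\beta<1$ and $V:\Y\to[1,\infty)$ with $\pi(V)<\infty$ such that $\|P^n(y,\cdot)-\pi\|\le V(y)\beta^n$ for all $y$ and $n$.
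\end{assumption}

This follows from the usual geometric drift condition towards any small set \cite[Chapters 15--16]{mt}. A global minorization implies both positive Harris recurrence and Assumption \ref{as:geo}, with $V=1$. For $p>1$ consider the one-sided condition
\begin{equation}\label{eq:tail}
\pi(f>x)=O(x^{-p})\quad\text{or}\quad\pi(f<-x)=O(x^{-p}),\qquad x\to\infty .
\end{equation}
Put $\ga_p=(p-1)/(2-p)$ for $1<p<2$, and $\ga_2=\infty$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:minor}, \ref{as:mean}, \ref{as:geo} and condition \eqref{eq:tail} hold.
\begin{itemize}
\item[(a)] If $p>2$, there are $C,c>0$ such that $d_n\le C\,\E[V(Y_0)]\,e^{-cn}$ for all $n$ and every initial law.
\end{itemize}
For $\pi$-almost every $y$, the following hold whenever $Y_0=y$ and $\E|S_0|<\infty$.
\begin{itemize}
\item[(b)] If $1<p\le2$, then $d_n=O(n^{-\ga})$ for every $\ga<\ga_p$.
\item[(c)] If the minorization is global and $1<p<2$, then $d_n=O\big((\log n/n)^{2\ga_p}\big)$.
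\item[(d)] If the minorization is global and $p=2$, then $d_n=O(e^{-cn})$ for some $c>0$.
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 2.6]{lr} are a special case of (a). There $Y=X\le M$ and the minorization is global. The martingale property gives $\int x^-P(z,\dint x)=\int x^+P(z,\dint x)\le M$, and integrating against $\pi$ yields Assumption \ref{as:mean}. The mirrored statement \cite[Theorem 2.7]{lr} follows by considering $-S$.
\end{remark}

These rates are optimal even when both tails are controlled.

\begin{theorem}\label{thm:sharp}
Let $S_0$ be uniform on $(\ol\theta,\ol\theta+1]$ and let $X_0\in[-1,1]$ be fixed. Each of the following occurs for some real chain $Y=X$ which has a symmetric invariant law and satisfies Assumptions \ref{as:minor} (with $h=1$), \ref{as:mean} and \ref{as:geo}.
\begin{itemize}
\item[(i)] For any given $1<p<2$ and positive $\eps_n\to0$: the increments are i.i.d., the minorization is global, \eqref{eq:tail} holds, and $d_n\ne O\big(\eps_n(\log n/n)^{2\ga_p}\big)$.
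\item[(ii)] For any given $1<p<2$: the chain is uniformly ergodic, \eqref{eq:tail} holds, and $\liminf_n n^{\ga_p}d_n>0$.
\item[(iii)] The law $\pi$ has finite variance, and $d_n\neq O(e^{-cn})$ for every $c>0$.
\end{itemize}
\end{theorem}

The three theorems are proved in Section \ref{sec:proofs}.

\section{Trading with threshold strategies}\label{sec:trading}

In the model of \cite{lr} the price is $A_t=\mu t+S_t$, so the $n$th trade earns
$\Pi_n=S_{L_n}-S_{T_n}+\mu(L_n-T_n)$.
For a measurable utility $u$ and a waiting penalty $w\ge0$, the thresholds are judged by the long-run behaviour of
\begin{equation}\label{eq:util}
\frac1n\sum_{k=1}^n\big[u(\Pi_k)-w(L_k-T_k)\big].
\end{equation}
We can now let both functions be unbounded.

\begin{corollary}
Let Assumptions \ref{as:minor} and \ref{as:mean} hold, and let $\mu=0$ and $r>0$. If $\pi(|f|^{r+1})<\infty$ and $|u(x)|\le C(1+|x|^r)$, then \eqref{eq:util} converges a.s.\ to a constant in $[-\infty,\infty)$. This constant is finite exactly when $w(L-T)$ is $\upsilon$-integrable, which fails for $w(t)=t$. If $\pi(|f|^{r+1})=\infty$, then $n^{-1}\sum_{k\le n}\Pi_k^r\to\infty$ a.s.
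\end{corollary}

\begin{proof}
The gain is the sum of $\Delta$, the overshoot and the undershoot. By \eqref{eq:density}, its $r$th moment under $\upsilon$ is finite if and only if $\pi(|f|^{r+1})<\infty$. Apply Theorem \ref{thm:limit}.
\end{proof}

\begin{example}
Let $\eps_n,\eps_n'$ be independent standard normal variables. Theorem \ref{thm:rate}(a) applies to the autoregression with ARCH errors
\[
X_{n+1}=aX_n+\sqrt{1+bX_n^2}\,\eps_{n+1},\qquad b\ge0,\quad a^2+b<1 .
\]
Indeed, $\E|a+\sqrt b\,\eps_1|^p<1$ for some $p>2$, so $1+|x|^p$ is a drift function. It also applies to the stochastic volatility model $X_n=e^{H_n}\eps_n$, $H_{n+1}=aH_n+\eps'_{n+1}$, $|a|<1$, with $Y_n=(H_n,X_n)$ and drift function $1+e^{4|H|}+|x|^3$. In both cases the transition density is continuous and positive, so $\nu$ can be uniform on $[-1,1]$, respectively $[-1,1]^2$. Assumption \ref{as:mean} holds by symmetry. Neither model is covered by \cite{lr}.
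\end{example}

Optimal buying and selling rules for diffusions, where there is no overshoot, are studied in \cite{zz,zervos}; see \cite[Section 3]{lr} for further references. The recent paper \cite{amaral} treats a band strategy for a mean-reverting price gap, for which the mean time between trades is finite. Here that mean is infinite, and all averages are taken per trade.

\section{Stability of overshoots}\label{sec:overshoots}

Take $\ul\theta=\ol\theta=0$ and $O_n=S_{L_n}$. The two bounds in \eqref{eq:density} then coincide, which gives the following extension of \cite[Theorem 4.1]{lr}.

\begin{corollary}
Under Assumptions \ref{as:minor} and \ref{as:mean}, $\law{O_n}$ converges in total variation to the law with density $\pi(f>z)/\pi(f^+)$, $z>0$. Each rate in Theorem \ref{thm:rate} holds for this convergence under the hypotheses stated there.
\end{corollary}

For i.i.d.\ increments $\law{U_{n+1}}$ is the image of $\law{O_n}$ under a fixed kernel, so Theorem \ref{thm:sharp}(i) holds for overshoots as well.

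The closest work besides \cite{lr} is that of Mijatovi\'c and Vysotsky \cite{mv}. For centred i.i.d.\ increments they found the density above, and they proved total variation convergence for spread-out and for arithmetic laws. For such laws they obtained uniform ergodicity under finite variance, and geometric ergodicity in the domain of attraction of a two-sided stable law of index in $(1,2)$. Their smoothness hypothesis is weaker than our minorization, so we do not recover their theorems in full. In return we allow dependence and two levels, and we need only an upper bound on one tail. Our limiting density agrees with their general formula for invariant measures of entrance chains \cite{mv2}. D\"oring and Trottner \cite{dt} give rates in a different problem, the overshoot of a Markov additive process over a level tending to infinity.

\section{Proofs}\label{sec:proofs}

After an affine change of the price we may take $h=1$, $\ol\theta=0$ and $\ul\theta=-\Delta$. Put $I=(0,1]$ and $\ol F(z)=\pi(f>z)$. Constants $C,c>0$ may depend on the model and change from line to line.

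\subsection{Renewals and the limit law}

We begin with a form of the renewal theorem. Part (ii) is Kendall's theorem \cite{kendall}, and estimates like (i) are classical, see \cite{frenk}. We prove the version that we need.

\begin{lemma}\label{lem:renewal}
Let a random sequence $(U_n)_{n\ge1}$ consist of an initial block of finite length $N_0\ge0$, followed by i.i.d.\ blocks independent of it. Suppose that their length $N^*\ge1$ has finite mean $m$ and that $\P(N^*=1)>0$. Let $m\upsilon$ be the expected occupation measure of such a block, and $(u_n)$ the renewal sequence of $N^*$. Then
\[
\|\law{U_n}-\upsilon\|\le\P(N_0>n/2)+\delta_n,
\]
where $\delta_n\to0$ depends only on the law of $N^*$. Moreover:
\begin{itemize}
\item[(i)] If $\E(N^*-n)^+=O(r(n))$, where $r(n)=n^{-\ga}(\log n)^{\ga'}$ and $\ga>0$, then $\delta_n=O(r(n))$.
\item[(ii)] $N^*$ has an exponential moment if and only if $u_n$ converges geometrically. In that case $\delta_n$ decays geometrically.
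\end{itemize}
\end{lemma}

\begin{proof}
Let $q_k=\P(N^*>k)$. The function $Q(z)=\sum q_kz^k=(1-\E z^{N^*})/(1-z)$ has no zero in the closed unit disc. By Wiener's lemma, $1/Q=\sum a_kz^k$ with $\sum|a_k|<\infty$. Since $u_n=a_0+\dots+a_n$, we have $|u_n-1/m|\le D(n):=\sum_{k>n}|a_k|$.

Suppose that $N_0=0$, and put $u_j=0$ for $j<0$. Decomposing according to the position of $U_n$ in its block gives
\[
\|\law{U_n}-\upsilon\|\le\sum_{k\ge1}q_{k-1}|u_{n-k}-1/m|\le mD(n/2)+\E(N^*-\lfloor n/2\rfloor)^+ .
\]
In general, condition on $N_0$ and take $\delta_n=mD(n/4)+\E(N^*-\lfloor n/4\rfloor)^+$.

The identity $(1/Q)'=-Q'/Q^2$ gives $k|a_k|\le\sum_{i+j+l=k}iq_i|a_j||a_l|$. If $k>n$, one of $i,j,l$ exceeds $n/3$. Hence, in case (i),
\[
D(n)\le C\sum_{i>n/3}q_i+CD(n/3)\sum_iq_i\min(1,i/n)\le Cr(n)+o(1)D(n/3).
\]
As $r(n/3)=O(r(n))$, iteration proves (i). For (ii), note that $Q$ extends analytically to a larger disc if and only if $1/Q$ does.
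\end{proof}

We use the splitting of Nummelin \cite{nummelin} and Athreya and Ney \cite{an}. Let $\eta_n$ be Bernoulli$(\alpha)$ and independent of $\G_n=\sigma(S_0,Y_0,\dots,Y_n,\eta_0,\dots,\eta_{n-1})$. When $Y_n\in\Y_0$, draw $Y_{n+1}$ from $\nu$ if $\eta_n=1$, and from $(P(Y_n,\cdot)-\alpha\nu)/(1-\alpha)$ if $\eta_n=0$. Elsewhere use $P$. The times $\sigma_0<\sigma_1<\cdots$ at which $Y_n\in\Y_0$ and $\eta_n=1$ are a.s.\ finite. The \emph{cycles} $(X_{\sigma_{k-1}+1},\dots,X_{\sigma_k})$, $k\ge1$, are i.i.d.\ and independent of the process up to $\sigma_0$.

Write $(\xi_1,\dots,\xi_\tau)$ for a generic cycle and $Z$ for its sum. Then $\E\tau<\infty$, and for $\varphi\ge0$
\begin{equation}\label{eq:kac}
\E\sum_{i\le\tau}\varphi(\xi_i)=\E\tau\cdot\pi(\varphi\circ f),
\end{equation}
see \cite[Chapter 10]{mt}. Call a cycle \emph{plain} if $\tau=1$. This has probability $\alpha$, and given this event $Z$ is uniform on $[-1,1]$. The positions $W_k=S_{\sigma_k}$ form a random walk with steps distributed as $Z$.

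Call $\sigma_k$, $k\ge1$, a \emph{renewal} if cycle $k$ is plain and $W_{k-1},W_k\in I$. Let $\rho=\sigma_\zeta$ be the first renewal. Let $\P_x$ be the law of the process started at the beginning of a cycle ($\sigma_0=0$) from $S_0=x$. For an interval $J$, let $\P_J$ be the same with $S_0$ uniform on $J$. Put $J_x=[x-1,x+1]$.

Given the past and $W_{k-1}\in I$, the probability of a renewal at $\sigma_k$ with $W_k\in\dint z$ is $\frac\alpha2\ind_I(z)\dint z$. So from a renewal $t$ onwards the process has law $\P_I$, independently of $t$ and $S_0,\dots,S_{t-1}$. The walk killed at $\zeta$ has the kernel and Green kernel
\[
K(x,\dint z)=\P(x+Z\in\dint z)-\tfrac\alpha2\ind_I(x)\ind_I(z)\dint z,\qquad G=\sum_{k\ge0}K^k .
\]
Their adjoints $\widehat K,\widehat G$ with respect to Lebesgue measure are obtained by replacing $Z$ with $-Z$.

Suppose that $W$ is recurrent. It then visits $I$ infinitely often from every starting point, so the renewals cut the path into an initial piece and i.i.d.\ \emph{tours}. The price is positive just before a renewal, so no trade is then in progress. Hence the trades split into $N_0$ initial ones and i.i.d.\ blocks. Let $N$ be the number of trades in a tour.

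We have $\P_I(N=1)>0$, by a path like those used in \cite{lr}. Start in $(0,1/2)$, take plain steps in $(-1,-1/2)$ until $S<-\Delta$, take plain steps in $(1/2,1)$ until $S>0$, and then renew. So if $\E_IN<\infty$, Lemma \ref{lem:renewal} applies after the empty blocks are discarded.

\begin{lemma}\label{lem:occ}
If $W$ is recurrent, then $\int_IG\Phi=\frac2\alpha\int_\R\Phi$ for all $\Phi\ge0$. With $c_0=2\E\tau/\alpha$, for all $\varphi\ge0$,
\begin{equation}\label{eq:occ}
\E_I\sum_{n=1}^\rho\varphi(X_n,S_n)=c_0\int_\Y\int_\R\varphi(f(y),s)\,\dint s\,\pi(\dint y).
\end{equation}
\end{lemma}

\begin{proof}
The walk $-W$ is recurrent too, so $\widehat K^k1\to0$. Thus $\frac\alpha2\widehat G\ind_I=\sum_k\widehat K^k(1-\widehat K1)=1$, and the first claim follows by duality. For the second, take $\Phi(x)=\E\sum_{i\le\tau}\varphi(\xi_i,x+\xi_1+\dots+\xi_i)$ and use \eqref{eq:kac}.
\end{proof}

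\begin{proof}[Proof of Theorem \ref{thm:limit}]
Suppose first that $W$ is recurrent. Under $\P_I$,
\begin{equation}\label{eq:sandwich}
\{S_{n-1}<-\Delta,\ S_n>0\}\subset\{n\text{ is a sale}\}\subset\{S_{n-1}\le0<S_n\}.
\end{equation}
By \eqref{eq:occ}, the expected number of sales in a tour with overshoot in $\dint z$ lies between $c_0\ol F(z+\Delta)\dint z$ and $c_0\ol F(z)\dint z$. The same argument applies to purchases and $-f$. In particular, $\E_IN<\infty$ if and only if $\pi(|f|)<\infty$.

Under Assumption \ref{as:mean}, \eqref{eq:kac} gives $\E|Z|<\infty$ and $\E Z=0$, so $W$ is recurrent by the Chung--Fuchs theorem. Lemma \ref{lem:renewal} gives $d_n\to0$, and \eqref{eq:density} holds with $c_*=c_0/\E_IN$. The strong law for the block sums gives the law of large numbers for $\phi\ge0$, and hence for integrable $\phi$. The total holding time in a tour is at least $\#\{n\le\rho:S_n<-\Delta\}$, whose mean is infinite by \eqref{eq:occ}.

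For the converse, let all $L_n$ be finite. If $\pi(|f|)<\infty$, then $S_n/n\to\pi(f)$ a.s., which forces $\pi(f)=0$. Suppose that $\pi(|f|)=\infty$ and fix $a>0$. We show that the proportion of $j\le n$ with $S_{L_j}\le a$ tends to zero a.s., which excludes tightness.

If $W$ is recurrent, the number of such sales in a tour has mean at most $c_0a$, while $\E_IN=\infty$, and the strong law gives the claim. If $W$ is transient, then $C_a=\sup_x\sum_k\P(W_k\in[x,x+a])<\infty$. Since cycle $k+1$ is independent of $W_k$, the expected number of $n>\sigma_0$ with $S_n\in[0,a]$ is at most $C_a\E\tau$. So there are only finitely many such sales.
\end{proof}

\subsection{A bound for the Green function}

From now on Assumption \ref{as:mean} holds. Put $\psi(t)=\E(1-\cos tZ)$ and, for $x\ge0$,
\[
q(x)=\P(|Z|\ge x),\qquad \Gamma(x)=1+\int_0^1\frac{\min(1,t^2x^2)}{\psi(t)}\,\dint t .
\]
The plain cycles give $\psi(t)\ge c\min(t^2,1)$. The function $\Gamma$ is nondecreasing, and $\Gamma(x+x')\le2\Gamma(x)+2\Gamma(x')$. For real $u\in L^2(\R)$ let
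\[
\D(u)=\frac12\E\int(u(x+Z)-u(x))^2\dint x=\frac1{2\pi}\int|\widehat u(t)|^2\psi(t)\,\dint t,
\]
so that $\langle u,u-Ku\rangle=\D(u)+\frac\alpha2(\int_Iu)^2$. Bounding a nonreversible Green function through the symmetric form is a known device; see \cite{gl} for countable chains.

\begin{lemma}\label{lem:green}
\begin{itemize}
\item[(i)] For every interval $J\subset[-x,x]$, the functions $G\ind_J$ and $\widehat G\ind_J$ are everywhere at most $C(1+|J|)\Gamma(x)$.
\item[(ii)] $\Gamma(x)\le C(1+x)$, and $\Gamma(x)=o(x)$ if $\E Z^2=\infty$.
\item[(iii)] $\Gamma(x)\le C\log(2+x)\,q(x)^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By covering, we may assume that $J$ is the closure of $I+a$, where $|a|\le x+1$. Plancherel's formula and the Cauchy--Schwarz inequality give
\[
\Big(\int_Ju-\int_Iu\Big)^2\le C\D(u)\int\frac{\min(1,t^{-2})\,|e^{ita}-1|^2}{\psi(t)}\dint t\le C\Gamma(x)\D(u).
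\]
Hence $(\int_Ju)^2\le C\Gamma(x)\langle u,u-Ku\rangle$. The operator $K$ is a contraction of $L^2$ and of the space of bounded functions. For $\la\in(1/2,1)$ take $u=\sum_k\la^kK^k\ind_J$. Then
\[
\int_Ju=\langle u,u-\la Ku\rangle\ge\tfrac12\langle u,u-Ku\rangle,
\]
so $\int_Ju\le C\Gamma(x)$. Outside $J$ we have $u\le\la\sup u$, whence $\sup u=\sup_Ju$. For $z\in J$ we have $J\subset J_z$, and so
\[
u(z)\le1+\E u(z+Z)\le1+\frac\alpha2\int_Ju+\Big(1-\frac\alpha2\Big)\sup u .
\]
Thus $\sup u\le2/\alpha+C\Gamma(x)$. Let $\la\uparrow1$. The proof for $\widehat G$ is the same.

(ii) Use $\int_0^\infty\min(t^{-2},x^2)\dint t=2x$. If $\E Z^2=\infty$, use also that $\psi(t)/t^2\to\infty$ as $t\to0$, by Fatou's lemma.

(iii) We may assume that $x\ge1$ and $q=q(x)>0$. On $[0,1]$,
\[
\psi(t)\ge c\,\E\big[t^2+q(1-\cos tZ)\,\big|\,|Z|\ge x\big].
\]
By Jensen's inequality it suffices to show, for each $z\ge x$, that
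\[
\int_0^1\frac{\min(1,t^2x^2)}{t^2+q(1-\cos tz)}\dint t\le\frac{C\log(2+x)}{\sqrt q}.
\]
For $t\le\pi/z$ the integrand is at most $x^2/(1+cqz^2)\le Cx^2/(z\sqrt q)$, so this range contributes at most $C/\sqrt q$. The rest is covered by the intervals $|t-2\pi k/z|\le\pi/z$, $1\le k\le z$. The $k$th contributes at most
\[
C\min\Big(1,\frac{k^2x^2}{z^2}\Big)\int_\R\frac{\dint s}{k^2/z^2+qz^2s^2}\le\frac{C}{k\sqrt q}\min\Big(1,\frac{k^2x^2}{z^2}\Big).
\]
The sum over $k\le z/x$ is at most $C/\sqrt q$, and the sum over $z/x<k\le z$ is at most $C(1+\log x)/\sqrt q$.
\end{proof}

Part (i), duality and Lemma \ref{lem:occ} give, for all $\Phi\ge0$,
\begin{equation}\label{eq:dom}
\int_{J_x}G\Phi\le C\Gamma(|x|)\int_IG\Phi .
\end{equation}

\subsection{Upper bounds}

We now work under the hypotheses of Theorem \ref{thm:rate}. Call $n\ge1$ an \emph{up-step} if $S_{n-1}\le0\le S_n$. Let $M$ be the number of up-steps $n\le\rho$, and put
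\[
\omega(n)=\E_I(M-n)^+ .
\]
The number of sales in any time interval exceeds the number of up-steps by at most one. This is also true of the up-steps of $-S$, and all the estimates of up-steps below apply equally to $-S$ and $-I$. We may therefore assume that $\ol F(x)=O(x^{-p})$.

\begin{lemma}\label{lem:reduce}
The variable $\tau$ has an exponential moment, and $\E e^{c\sigma_0}\le C\E V(Y_0)$. For $\pi$-almost every $y$, the following holds when $Y_0=y$ and $\E|S_0|<\infty$. If $\omega(n)=O(r(n))$ with $r$ as in Lemma \ref{lem:renewal}, then $d_n=O(r(n))$. If $\omega(n)$ decays geometrically, then so does $d_n$.
\end{lemma}

\begin{proof}
Since $\pi\ge\alpha\pi(\Y_0)\nu$, we have $\nu(V)<\infty$. So the renewal sequence $\alpha\nu P^{n-1}(\Y_0)$ of $\tau$ converges geometrically, and Lemma \ref{lem:renewal}(ii) applies. Let $Y_0=y$, $v_n=\alpha P^n(y,\Y_0)$ and $v_{-1}=0$. The renewal equation reads
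\[
\E z^{\sigma_0}=\sum_{k\ge0}\P(\tau>k)z^k\sum_{n\ge0}(v_n-v_{n-1})z^n .
\]
As $|v_n-v_{n-1}|\le CV(y)\beta^n$, the bound on $\sigma_0$ follows.

Let $\Lambda(y)=\E[\sum_{n=1}^{\sigma_0}|X_n|\mid Y_0=y]$. The sum of the absolute increments of a cycle is integrable. By the Markov property, $\Lambda$ is therefore a.s.\ finite at every state visited during a cycle. The expected occupation measure of these states is $\E\tau\cdot\pi$, so $\Lambda<\infty$ $\pi$-a.e. Fix $y$ with $\Lambda(y)<\infty$. Then $\E|W_0|<\infty$.

Let $\kappa$ be the index of the first plain cycle. Then $\sigma_\kappa$ has an exponential moment, and $\E|W_{\kappa-1}|\le\E|W_0|+\E|Z|/\alpha$ by Wald's identity. Given $W_{\kappa-1}=x$, the process from $\sigma_\kappa$ onwards has law $\P_{J_x}$.

The variable $(M-n)^+$ counts the up-steps up to $\rho$ that are followed by at least $n$ more up to $\rho$. Let $\Phi(z)$ be the $\P_z$-expected number of these in the first cycle. Then $\E_x(M-n)^+=G\Phi(x)$, so \eqref{eq:dom} gives $\P_{J_x}(M>n)\le C(1+|x|)\omega(n)$. Hence
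\[
\P(N_0>2n+1)\le\P(\sigma_\kappa>n)+C(1+\E|W_{\kappa-1}|)\,\omega(n).
\]
Since also $N\le M+1$, Lemma \ref{lem:renewal} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a) and (b)]
For a generic cycle let $R=\sum_{i\le\tau}(1+\xi_i^+)$. For $1<s<p$ we have $R\le\tau(\sum_i(1+\xi_i^+)^s)^{1/s}$. So \eqref{eq:kac} and H\"older's inequality give $R\in L^r$ for all $r<p$.

All partial sums of the cycle lie in $[-R-|Z|,R]$. Put $\Gamma_*=\Gamma(R+|Z|)$. By Lemma \ref{lem:green}(ii) and (iii),
\[
\Gamma_*\le CR+C\log(2+|Z|)\,q(|Z|)^{-1/2}.
\]
Now $\P(q(|Z|)\le t)\le t$, and $\log(2+|Z|)$ has all moments. Therefore
\begin{equation}\label{eq:key}
\Gamma_*\in L^r\quad\text{for all }r<\min(p,2).
\end{equation}
This is why no further condition on the lower tail is needed.

Let $m(x)\le\tau$ be the number of up-steps in the cycle when it starts from $x$. Step $i$ is an up-step exactly when $x$ belongs to a certain, possibly empty, interval of length $\xi_i^+$ inside $[-R,R+|Z|]$. Thus $\int m(x)\dint x\le R$, and $Gm\le CR\Gamma_*$ by Lemma \ref{lem:green}(i). Let $\chi\ge0$ be a function of the cycle, $\chi_k$ its value on cycle $k$, and $m_k$ the number of up-steps in that cycle. Cycle $k$ is independent of $W_{k-1}$ and $\{k\le\zeta\}$, so
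\begin{equation}\label{eq:comp}
\sup_x\E_x\sum_{k\le\zeta}\chi_km_k\le C\E[\chi R\Gamma_*],\qquad
\E_I\sum_{k\le\zeta}\chi_km_k\le C\E[\chi R].
\end{equation}

We also use Khasminskii's argument \cite{khas}. If $a_k\ge0$ is a fixed function of $W_{k-1}$ and cycle $k$, then
\begin{equation}\label{eq:khas}
\sup_x\E_x\sum_{k\le\zeta}a_k\le\frac12\quad\Longrightarrow\quad\sup_x\E_x\prod_{k\le\zeta}(1+a_k)\le2 .
\end{equation}
Indeed, by successive conditioning, the sum of $a_{k_1}\cdots a_{k_j}$ over $k_1<\dots<k_j\le\zeta$ has mean at most $2^{-j}$.

(a) Here $R\in L^r$ for some $r>2$. By \eqref{eq:key} and H\"older's inequality, $\E[e^{\la\tau}R\Gamma_*]<\infty$ for small $\la>0$. Since $e^{\la m}-1\le\la e^{\la\tau}m$, \eqref{eq:comp} and \eqref{eq:khas} give $\sup_x\E_xe^{\la M}\le2$ for small $\la$. So $N$ has an exponential moment. Restarting at $\sigma_0$ gives $\E e^{\la N_0}\le C\E e^{\la\sigma_0}\le C\E V(Y_0)$. Apply Lemma \ref{lem:renewal}.

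(b) Fix $r\in(1,p)$ and let $b\ge1$. Call a cycle good if $R\le b$ and $\tau\le b^{2-r}$. Write $M=M'+M''$, where $M'$ counts the up-steps in good cycles. By \eqref{eq:comp}, \eqref{eq:key} and H\"older's inequality,
\[
\E_IM''\le Cb^{1-r},\qquad\sup_x\E_xM'\le Cb^{2-r}\E[R^{r-1}\Gamma_*]\le Cb^{2-r}.
\]
Take $\la=cb^{r-2}$ with $c$ small. On good cycles $e^{\la m_k}-1\le2\la m_k$, so \eqref{eq:khas} gives $\E_Ie^{\la M'}\le2$. Consequently
\[
\omega(n)\le2\la^{-1}e^{-\la n}+Cb^{1-r}.
\]
The choice $b^{2-r}=n/\log^2n$ yields $\omega(n)=O((\log^2n/n)^{\ga_r})$. Take $r$ close to $p$ and apply Lemma \ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(c) and (d)]
Now a cycle ends at each of its steps with conditional probability $\alpha$. So $\E\tau=1/\alpha$, and $\P(\xi_\tau>z)=\ol F(z)$ by \eqref{eq:kac}. Stopping when a partial sum first reaches modulus $x>0$, we get
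\begin{equation}\label{eq:qF}
q(x)\ge\alpha\,\P\big(\max_{i\le\tau}|\xi_1+\dots+\xi_i|\ge x\big)\ge\alpha\ol F(2x).
\end{equation}
For $\varphi\ge0$ let $M(\varphi)$ be the sum of $\varphi(S_n)$ over the up-steps $n\le\rho$. By \eqref{eq:occ} and \eqref{eq:dom}, for $x\ge0$,
\begin{equation}\label{eq:up}
\E_IM(\varphi)=c_0\int_0^\infty\varphi\ol F,\qquad\E_{J_x}M(\varphi)\le C\Gamma(x)\int_0^\infty\varphi\ol F .
\end{equation}

We work under $\P_I$. Each $S_n$ has a density, so a.s.\ no two up-steps are adjacent. No up-step is a renewal. Call an up-step $t$ \emph{marked} if $\eta_t=\eta_{t+1}=1$. Given $\G_t$ this has probability $\alpha^2$, and the mark is known by the next up-step. So the marks of successive up-steps are i.i.d. After a marked up-step $t$ with $S_t=x$, the process from $t+1$ onwards has law $\P_{J_x}$. The first renewal of this restarted process comes no earlier than $\rho$.

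(c) Let $B_0=[0,1)$ and $B_j=[2^{j-1},2^j)$ for $j\ge1$. Put $M_j=M(\ind_{B_j})$, $\delta=(2-p)/4$ and $a_j=(1+j)2^{2\delta j}$. Lemma \ref{lem:green}(iii) and \eqref{eq:qF}, taken at $x=2^{j-2}$, give
\[
\Gamma(2^j)\,2^j\ol F(2^{j-1})\le C(1+j)2^j\ol F(2^{j-1})^{1/2}\le Ca_j .
\]
Hence \eqref{eq:up} yields
\[
\E_IM_j\le C2^{-j(p-1)},\qquad\sup_{x\in B_j}\E_{J_x}M_j\le Ca_j .
\]
Condition on the past at the $i$th up-step counted by $M_j$. The expected number of such steps from this one to the first marked one, inclusive, is at most $\alpha^{-2}$. The expected number of later ones is at most $Ca_j$. With $e_i=\E_I(M_j-i)^+$, this says that
\[
e_{i-1}\le Ca_j\,\P_I(M_j\ge i)=Ca_j(e_{i-1}-e_i).
\]
It follows that
\[
\E_I(M_j-i)^+\le C2^{-j(p-1)}\exp(-c(i+1)/a_j),\qquad i\ge0 .
\]
Given a large $n$, choose $l$ with $a_l\le n<a_{l+1}$. Put $n_j=\lfloor(1-2^{-\delta})2^{-\delta(l-j)}n\rfloor$ for $j\le l$, and $n_j=0$ for $j>l$. Then $\sum n_j\le n$, and $(n_j+1)/a_j\ge c2^{\delta(l-j)}$ for $j\le l$. Therefore
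\[
\omega(n)\le\sum_j\E_I(M_j-n_j)^+\le C\sum_{j\le l}2^{-j(p-1)}e^{-c2^{\delta(l-j)}}+C\sum_{j>l}2^{-j(p-1)}\le C2^{-l(p-1)} .
\]
Finally, $2^{2\delta l}\ge cn/\log n$ and $(p-1)/(2\delta)=2\ga_p$. Apply Lemma \ref{lem:reduce}.

(d) The prices at the marked up-steps before $\rho$ form a killed Markov chain on $[0,\infty)$. By \eqref{eq:up}, its kernel $A$ satisfies
\begin{equation}\label{eq:A}
\sum_{i\ge1}A^i\varphi(x)\le C\Gamma(x)\int_0^\infty\varphi\ol F .
\end{equation}
For $v(x)=\sqrt{1+x}$ this gives
\[
Av(x)\le v(x/16)+C\Gamma(x)\int_{x/16}^\infty v\ol F .
\]
The last term is $o(\sqrt x)$. Indeed, if $\E Z^2=\infty$, then $\Gamma(x)=o(x)$ and the integral is $O(x^{-1/2})$. If $\E Z^2<\infty$, then $\Gamma(x)=O(x)$, while $\ol F(x)=o(x^{-2})$ by \eqref{eq:qF}.

Thus $Av\le v/2+C\ind_{[0,x_0]}$ for some $x_0$. The function $\sum_{i\ge0}A^i\ind_{[0,x_0]}$ is bounded on $[0,x_0]$ by \eqref{eq:A}, and hence everywhere, by stopping at the first entrance to $[0,x_0]$. Iterating the inequality for $Av$, we obtain $w:=\sum_{i\ge0}A^iv\le Cv$. Then $Aw=w-v\le(1-1/C)w$, so $A^i1\le Ce^{-ci}v$.

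The first state of the killed chain has a finite $v$-moment by \eqref{eq:up}. So the number $M^*$ of marked up-steps before $\rho$ has an exponential tail. Since the marks are i.i.d.,
\[
\P_I(M\ge n)\le\P_I(M^*\ge\alpha^2n/2)+\P\big(\mathrm{Bin}(n,\alpha^2)<\alpha^2n/2\big)\le Ce^{-cn}.
\]
Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Lower bounds}

We build each example by concatenating i.i.d.\ cycles. With a probability $\alpha$ the cycle is plain, which now means that it is one uniform step in $[-1,1]$. The other cycles have steps of modulus at least $2$, and $Z$ is symmetric. The construction of tours, Lemma \ref{lem:occ} and the description of $\upsilon$ apply to these cycles, because they use only independence, plain cycles and \eqref{eq:kac}. The initial condition of Theorem \ref{thm:sharp} corresponds to $\P_I$.

The next lemma is an application of Dirichlet's principle.

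\begin{lemma}\label{lem:lower}
Suppose that $Z$ is symmetric and that every sale is the first step of a cycle. Let $H\subset(-\infty,-\Delta)$ be a Borel set, and let $u\in L^2$ equal $1$ on $I$ and $0$ on $H$. Then, under $\P_I$,
\[
d_n\ge c\int_H\ol F(|z|)\,\dint z-Cn\D(u),
\]
where $c,C$ do not depend on $n$, $H$ or $u$.
\end{lemma}

\begin{proof}
By \eqref{eq:occ} and \eqref{eq:sandwich}, $\upsilon(S_L-X_L\in H)\ge c\int_H\ol F(|z|)\dint z$. Let $p_H$ be the probability that $W$ visits $H$ during a tour. The $n$th trade belongs to one of the first $n$ nonempty blocks, so $\P_I(S_{L_n}-X_{L_n}\in H)\le Cnp_H$. It remains to show that $p_H\le C\D(u)$, and we may assume that $p_H>0$.

Let $P_W$ be the transition operator of $W$. For $\la<1$ put $w=\sum_k\la^k(\ind_{H^c}P_W)^k\ind_I$. Then $w=0$ on $H$, and $w-\la P_Ww=\ind_I$ off $H$. The form $B(u,w)=\langle u,w-\la P_Ww\rangle$ is symmetric and positive, with $B(u,w)=1$ and $B(w,w)=\int_Iw$. Hence $1\le B(u,u)\int_Iw$.

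The last integral is at most the expected number of visits of $W$ to $I$ before it hits $H$. A tour contains $2/\alpha$ visits to $I$ on average, so by Wald's identity this number is at most $2/(\alpha p_H)$. Letting $\la\uparrow1$ gives $p_H\le2\D(u)/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) We shall choose $b_1\ge4$ and $b_{k+1}\ge2b_k$ inductively. Put $q_k=b_k^{-p}$. Each cycle is a single step, which takes each of the values $\pm b_k$ with probability $q_k/2$ and is plain otherwise. Then $\pi(|f|>x)\le2x^{-p}$ for $x\ge1$. Put
\[
m_k=b_k\sqrt{q_k},\qquad v_k=1+\sum_{i<k}q_ib_i^2,\qquad n_k=\Big\lfloor\frac{m_k\log m_k}{kv_k}\Big\rfloor .
\]
We require that $m_k\ge16$, $n_k\ge k+1$ and $\eps_{n_k}\le k^{-1}(kv_k)^{-2\ga_p}$. All this holds for large $b_k$, since $v_k$ depends only on earlier choices.

Fix $k$ and drop it from $b,q,m$. The small steps and the steps $\pm b$ act as the two coordinates of a planar walk, which suggests a logarithmic test function. For $\mathbf z\in\R^2$, $j\in\mathbb Z$ and $|y|\le b/2$ set
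\[
\chi(\mathbf z)=\min\Big\{1,\Big(1-\frac{\log|\mathbf z|}{\log(m/4)}\Big)^+\Big\},\qquad u(jb+y)=\chi(y\sqrt q,j).
\]
The function $u$ is Lipschitz with compact support. It equals $1$ on $I$ and $0$ on $H=[-b/2,-b/4]$. Since $|\nabla\chi(\mathbf z)|\le C/((1+|\mathbf z|)\log m)$, the substitution $t=y\sqrt q$ gives
\[
\int(u')^2+q\int(u(x+b)-u(x))^2\dint x\le\frac{C\sqrt q}{\log^2m}\sum_{|j|\le m}\int_\R\frac{\dint t}{1+t^2+j^2}\le\frac{C\sqrt q}{\log m}.
\]
Steps smaller than $b$ contribute at most $v_k\int(u')^2$ to $\D(u)$. Steps larger than $b$ contribute at most $4q_{k+1}\int u^2$, and we take $b_{k+1}$ so large that this is below $\sqrt q/\log m$. Then $\D(u)\le Cv_k\sqrt q/\log m$, and so $n_k\D(u)\le Cbq/k$.

On the other hand, $\int_H\ol F(|z|)\dint z\ge bq/8$. For large $k$, Lemma \ref{lem:lower} therefore gives $d_{n_k}\ge cbq=cm^{-2\ga_p}$. As $\log n_k/n_k\le Ckv_k/m$, we conclude that
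\[
d_{n_k}\ge c\,k\,\eps_{n_k}(\log n_k/n_k)^{2\ga_p}.
\]

(ii) Let a cycle be plain with probability $1/2$, and equal to $(\xi,-\xi)$ otherwise, where $\P(\xi>x)=(x/2)^{-p}$ for $x\ge2$. The increments form a Markov chain: a state $x\ge2$ is followed by $-x$, and any other state by a new cycle. Assumption \ref{as:minor} holds with $\Y_0=[-1,1]$, and $P^2(x,\cdot)\ge\nu/4$ gives uniform ergodicity. For $x\ge2$, $\ol F(x)$ is a constant multiple of $x^{-p}$.

Take $H=(-\infty,-b]$ with $b$ large. Let $u$ be $1$ on $[0,1]$, zero outside $(-b,b)$, and linear in between. Since $|Z|\le1$, we have $\D(u)\le C/b$. Lemma \ref{lem:lower} gives $d_n\ge cb^{1-p}-Cn/b$. Taking $b^{2-p}$ to be a large constant multiple of $n$, we get $d_n\ge cn^{-\ga_p}$ for large $n$.

(iii) For $k\ge1$, with probability $q_k=4^{-k}k^{-3}$ let the cycle be of \emph{type} $k$, namely
\[
\big(2^k+1,\,-(2^k+1),\,2^k+2,\,-(2^k+2),\,\dots,\,2^k+k,\,-(2^k+k)\big).
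\]
Otherwise let it be plain. All the listed values are distinct, so $X$ is a Markov chain. It satisfies Assumption \ref{as:minor} with $\Y_0=[-1,1]$. Its invariant law is symmetric, with variance at most $C\sum q_kk4^k<\infty$. Apply Lemma \ref{lem:renewal} to $X$ and its cycles. This gives Assumption \ref{as:geo} with $V(y)=Ce^{cl(y)}$, where $l(y)$ is the number of steps left in the cycle and $c$ is small.

Suppose that $d_n$ decays geometrically. The renewal sequence of the nonempty blocks of trades is the probability of a renewal between $L_n$ and $T_{n+1}$. A time $t$ is a renewal exactly when $S_{t-1},S_t\in I$. By the Markov property, this probability is thus the expectation of a fixed bounded function of $(X_{L_n},S_{L_n})$, so it converges geometrically. By Lemma \ref{lem:renewal}(ii), $\E_Ie^{\la N}<\infty$ for some $\la>0$.

Give weight $k$ to each cycle of type $k$ that starts in $(-2^k,-\Delta)$, and let $N'$ be the total weight up to $\rho$. Under $\P_I$ such a cycle contains $k$ sales, so $N'\le N$. Put $\Theta(x)=\E_xe^{\la N'}$. Cycles of type $k$ have sum zero, so conditioning on the first cycle gives
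\[
\Theta\ge K\Theta+g\Theta,\qquad g=\sum_kq_k(e^{\la k}-1)\ind_{(-2^k,-\Delta)} .
\]
Thus $\int_IK^i\Theta\le\int_I\Theta<\infty$ for all $i$, and Lemma \ref{lem:occ} shows that $\Theta<\infty$ a.e.

The measure $\dint x\,K(x,\dint z)$ is symmetric. Integrating
\[
2u(x)u(z)\le u(x)^2\frac{\Theta(z)}{\Theta(x)}+u(z)^2\frac{\Theta(x)}{\Theta(z)}
\]
against it (Schur's test) gives $\langle u,Ku\rangle\le\int(1-g)u^2$. Hence $\int gu^2\le\D(u)$ for every $u\in L^2$ vanishing on $I$. Take for $u$ the tent of height one over $[-2^k,-2^{k-1}]$. For large $k$ we obtain $q_k(e^{\la k}-1)2^k\le C2^{-k}$, that is, $e^{\la k}-1\le Ck^3$. This is a contradiction.
\end{proof}

\section{Conclusions and future work}\label{sec:con}

Under Assumption \ref{as:minor}, the existence of a limit law depends only on the stationary mean of the increments. For geometrically ergodic chains, the guaranteed rate depends on the lighter tail and on whether the minorization is global.

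Several questions remain. Theorem \ref{thm:rate}(b) gives the optimal exponent for $p<2$, but we have not decided whether the bound $O(n^{-\ga_p})$ itself holds, nor found the best rate for $p=2$ under local minorization. Our constants are not explicit, and adaptive optimization of the thresholds would require control of their dependence on $\ul\theta$ and $\ol\theta$. We have also not treated minorization in several steps, which GARCH models would need, or the non-Markovian volatility models proposed in \cite{lr}.

\end{document}
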